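# An Exponential Gap for the Conditional Independence Method in Differentially Private Multi-party Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Shi and Song derived their lower bound for private summation from one structural property of protocols: independent inputs stay independent given the transcript. We determine how far this method can fall short. Call any randomized map with this property a *product channel*. For every fixed $\epsilon>0$, we construct a promise decision problem on $3n$ parties, with inputs of $2^{O(n^2)}$ bits, that an $\epsilon$-differentially private product channel solves with error $O(1/n)$. Yet every client-server protocol errs with probability at least $0.49$ on some input, even if it is only $(2^{\alpha n},\alpha/n)$-differentially private and uses any finite number of rounds. Here $\alpha>0$ depends only on $\epsilon$, and the exponent is optimal up to a constant factor. The construction also gives an exponential gap in sample complexity, and a polynomial gap in accuracy for selecting a large sum from a public list. As a by-product, we obtain partial Boolean functions whose randomized query and communication complexities are exponentially larger than the partition bound of Jain and Klauck can certify.

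## 1 Introduction

In distributed private data analysis [BNO08], several parties compute a statistic of their inputs while keeping each input differentially private. Lower bounds are delicate in this setting, because a party can spread its privacy budget over arbitrarily many adaptive messages.

Chan, Shi and Song [CSS12] overcame this difficulty for summation. They showed that a client-server protocol, with a constant privacy parameter, has error $\Omega(\sqrt n)$ however many rounds it uses, and they extended the bound to sparse communication graphs. Following McGregor *et al.* [MMP+10], they condition on the final transcript. The inputs are then still independent, and privacy leaves each of them uncertain. From that point on, their proof does not use how the transcript was produced.

This suggests a general method: to rule out private protocols, rule out all private randomized maps that preserve independence. We call such maps *product channels*. When each party holds one bit, the method loses nothing, since randomized response is optimal even among product channels [KOV14].

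This paper shows that for larger inputs the method can lose an exponential factor, and that it never loses more. We construct a product channel each of whose outputs induces exactly the posterior of a run of randomized response. We then prove that no private protocol comes close to its performance. Our problems are built for this purpose, and the exponential gaps use exponentially long inputs.

### 1.1 Informal Summary of Main Results

Fix $\epsilon>0$. The channels in the first three results satisfy pure $\epsilon$-differential privacy on all inputs. The corresponding lower bounds hold for $(\epsilon',\delta)$-private client-server protocols with any finite number of rounds. They also hold on any graph in which each input holder has at most $t$ neighbors, if privacy is required against coalitions of size at most $t$. The constant $\alpha>0$ depends only on $\epsilon$.

**Gap in the Privacy Parameter (Theorem 3(a)).** A product channel solves a certain promise problem on $3n$ parties. Protocols with $\delta\le\alpha/n$ need $\epsilon'>2^{\alpha n}$ to solve it.

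**Gap in Sample Complexity (Theorem 3(b)).** When the parties hold independent samples from an unknown distribution, a product channel solves a certain testing problem with $O(n^3)$ parties. Protocols with $N$ parties, $\epsilon'=\epsilon$ and $\delta\le\alpha/N$ need $N>2^{\alpha n}$.

**Gap in Accuracy (Theorem 3(c)).** There is a public list of sums over $n$ parties, whose inputs have polynomial length, from which a product channel selects a sum of magnitude at least $n^{3/4}$ with high probability. On random inputs, protocols with $\epsilon'\le\sqrt n$ and $\delta\le n^{-3/2}$ achieve only $O(\sqrt{n\log n})$.

**Tightness (Proposition 3).** Every $\epsilon$-private product channel on $N$ parties can be simulated, to within any constant statistical distance, by a protocol with $\epsilon'=2^{O(N)}$. Long inputs are also necessary for the first gap, since a party can reliably send a $b$-bit input with $\epsilon'=O(b+\log N)$.

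**The Partition Bound (Corollary 2).** There is a partial Boolean function whose query partition bound has logarithm $O(n)$ and whose randomized query complexity is $2^{\Omega(n)}$. For two-party communication, the corresponding values are $O(n^3)$ and $2^{\Omega(n)}$.

**Techniques.** The channel runs randomized response on a random sum, and then multiplies the probability of each transcript by an even power of the noisy total. This favors large sums and leaves every posterior unchanged. The difficulty is that the new weights must add up to exactly one on every input. We ensure this by making the summands uniform on every small set of parties, whatever the input is.

The lower bound follows the protocol through time. It uses the fact that one message changes the posterior of only one input. Hence a protocol cannot learn many terms of a sum without first knowing only a few of them, and at that moment the sum is still unlikely to be large. Privacy and an expansion property of the list limit how many sums reach that stage.

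## 2 Related Work

Kairouz, Oh and Viswanath [KOV14] study product channels as a rank-one relaxation of private protocols. They note that it admits objects other than protocols, and prove that it is exact for one-bit inputs. The same factorization underlies other lower bounds for fully interactive local privacy, including those of Duchi and Rogers [DR19] (through [BGM+16]) and of Liu, Chang and Hu [LCH26]. Joseph, Mao and Roth [JMR20], improving on [JMNR19], separate sequentially interactive from fully interactive protocols exponentially. Our separation is one level higher, between fully interactive protocols and their relaxation. We are not aware of an earlier superpolynomial gap there.

In communication complexity, product channels appear as the pseudotranscripts of [PP16], which characterize the partition bound [JK10]. A public-coin variant of that bound is quadratically tight [JLV14], and the original bound is nearly quadratically tight for product distributions [HJR16]. The largest separation known to us is nearly quadratic [ABB+16]. It holds for total functions, whereas ours uses a promise.

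Several of our ingredients come from elsewhere. Decoded quantum interferometry [JSW+25] weights codewords by the square of a low-degree polynomial, with a normalization fixed by limited independence. Our channel uses this idea classically. The correction from approximate to exact limited independence follows Alon, Goldreich and Mansour [AGM03]. Yamakawa and Zhandry [YZ22] prove query lower bounds by tracking the partly known codewords of a list-recoverable code, and Göös, Gur, Jain and Li [GGJL25] extend this to protocols with bounded communication. We adapt that argument to unbounded communication by tracking posterior biases. Hiding an answer at the solutions of a search problem is a familiar device in oracle separations; see, e.g., [LLPY24].

## 3 Problem Definition and Assumptions

There are $N$ parties, and party $u$ holds an input $v_u$ from a finite set. There may also be nodes without inputs, such as a server. All nodes follow the protocol and have independent private coins.

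**Communication Model.** Nodes exchange messages along the edges of a graph. We serialize the rounds, so that in each step one node sends one message, possibly empty, from a countable set. The number of steps is finite but otherwise unrestricted. We write $\pi$ for the transcript of all messages and $\pi_r$ for its first $r$ steps. As in [CSS12], the answer is a function of $\pi$; a server can simply append its answer.

**Trust and Attack Model.** We need only the following form of privacy.

**Definition 1 (Local Privacy).** *A protocol is $(\epsilon,\delta)$-locally private if, for every party $u$, all inputs $\mathbf v,\mathbf v'$ differing only at $u$, and every event $S$ determined by the messages that $u$ sends and receives,*
$$\Pr[S\mid \mathbf v]\le e^\epsilon\Pr[S\mid\mathbf v']+\delta .$$

The neighbors of $u$ jointly see all these messages. So the definition is met by every client-server protocol that is private against the server. It is also met by every protocol that is private against coalitions of size at most $t$, if each party has at most $t$ neighbors.

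**Definition 2 (Product Channel).** *A product channel assigns to every input $\mathbf v$ a probability distribution $K(\cdot\mid\mathbf v)$ on a countable set, of the form $K(\pi\mid\mathbf v)=\prod_u q_u(\pi,v_u)$ with $q_u\ge0$. It is $\epsilon$-private if $K(\pi\mid\mathbf v)\le e^\epsilon K(\pi\mid\mathbf v')$ whenever $\mathbf v,\mathbf v'$ differ at one party.*

By Bayes' rule, these are exactly the randomized maps under which independent inputs are independent given the output.

### 3.1 Preliminaries

**Proposition 1 (Factorization).** *In any protocol,*
$$\Pr[\pi_r\mid\mathbf v]=q_0(\pi_r)\prod_{u=1}^N q_u(\pi_r,v_u).\tag{1}$$
*The factor $q_u$ depends on $\pi_r$ only through the messages that $u$ sends and receives, and it changes only when $u$ sends.*

*Proof.* Let $q_u$ be the probability, over the coins of $u$, that $u$ produces its outgoing messages in $\pi_r$ when fed the incoming ones. Let $q_0$ be the product of the same probabilities for the nodes without inputs. The prefix occurs exactly when all these independent events occur. □

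We write $\mathrm{TV}$ for total variation distance and $U$ for the uniform distribution. The next fact is a standard form of Shearer's lemma.

**Proposition 2 (Random Restrictions).** *Let $Q$ be a distribution on $\{\pm1\}^m$ with $Q\le e^AU$ pointwise. Let $L\subseteq[m]$ be a random set with $\Pr[j\in L]\le\lambda$ for all $j$. Then the marginal $Q_L$ satisfies $E_L[\mathrm{TV}(Q_L,U)]\le\sqrt{\lambda A/2}$.*

*Proof.* Let $F\sim Q$, and put $d_j:=\ln2-H(F_j\mid F_1,\dots,F_{j-1})\ge0$. Then $\sum_jd_j=\mathrm{KL}(Q\|U)\le A$. Since conditioning reduces entropy, $\mathrm{KL}(Q_L\|U)\le\sum_{j\in L}d_j$, whose expectation is at most $\lambda A$. Apply the inequalities of Pinsker and Jensen. □

**Parameters.** Let $k$ be even with $8\le k\le n/2$, and set
$$\theta:=k/n,\qquad R:=e^{k^2/n},\qquad \ell:=\lceil R\rceil,\qquad D:=(n\ell)^2,\qquad m:=D^{5k}.$$

**Tables and Queries.** Let $\mathbf x=(x_1,\dots,x_n)$ consist of $n$ *tables* $x_i\in\{\pm1\}^D$. A *cell* is a pair in $[n]\times[D]$. A *query* $c=(\sigma,s)\in[D]^n\times\{\pm1\}^n$ reads the cells $(i,\sigma_i)$, one from each table, and has value
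$$\mathsf{sum}_c(\mathbf x):=\sum_{i=1}^n s_i\,x_i(\sigma_i).$$
For $I\subseteq[n]$ and $a\in[D]^I$, put $\chi_{I,a}(\sigma,s):=\mathbf 1[\sigma_I=a]\prod_{i\in I}s_i$. A distribution on queries is *balanced* if $\chi_{I,a}$ has mean zero for all $a$ and all $I$ with $1\le|I|\le k+2$.

**Lemma 1 (The Public List).** *There are queries $c_1,\dots,c_m$ with the following properties.*

*(a) For every set $H$ of at most $\ell$ cells, fewer than $\ell$ indices $j$ are such that $c_j$ reads at least $12k$ cells of $H$.*

*(b) There is a balanced distribution $\mu$ that is a mixture of the uniform distribution on the list, with weight $1-\zeta$, and another distribution, with weight $\zeta\le n^{-k/2}/k$.*

The proof is in Section 4.1. Fix such a list. An index $j$ is *large* for $\mathbf x$ if $|\mathsf{sum}_{c_j}(\mathbf x)|\ge15k$. Let $L(\mathbf x)$ be the set of large indices.

**The Selection Problem.** Given $\mathbf x$, output a large index.

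**The Decision Problem.** There are two more tables $f,g\in\{\pm1\}^m$. The instance $(\mathbf x,f,g)$ has *value* $b\in\{\pm1\}$ if $L(\mathbf x)\neq\emptyset$ and $f(j)g(j)=b$ for all $j\in L(\mathbf x)$. Given an instance that has a value, output that value.

**Naive Scheme.** The $\rho$-*response* to $y\in\{\pm1\}$ is a random sign with mean $\rho y$. It is $\epsilon$-private for $\rho=\tanh(\epsilon/2)$. In the Naive Scheme, party $i$ holds $x_i$. The server announces a query $(\sigma,s)\sim\mu$, and party $i$ returns the $\rho$-response $z_i$ to $y_i:=s_ix_i(\sigma_i)$. The server also records a label $j$. This is the index of the query if it was drawn from the first part of the mixture, and $\bot$ otherwise.

## 4 Lower Bound for Interactive Protocols

Throughout this section, each party is assigned one of the $n+2$ tables, and its input is a function of that table. Several parties may share a table. We consider three distributions of $W=(\mathbf X,F,G)$.

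- Under $P_0$, all entries are independent and uniform.
- Under $P_b$, for $b\in\{\pm1\}$, we sample from $P_0$ and then reset $G(j):=bF(j)$ for all $j\in L(\mathbf X)$.

Probabilities refer to $P_0$ unless stated otherwise. For $\Lambda\ge1$, a protocol has *leakage* $(\Lambda,\beta)$ if the event
$$\mathcal B:=\{\Pr[\pi\mid W]>e^\Lambda\Pr[\pi]\}$$
has probability at most $\beta$. This is a form of approximate max-information [DFH+15].

**Theorem 1 (Lower Bound for Small Leakage).** *Consider a protocol with leakage $(\Lambda,\beta)$.*

*(a) Under $P_0$, it outputs a large index with probability at most $\frac{6\Lambda}{\theta^2R}+\frac{2\beta}\theta$.*

*(b) For each $b\in\{\pm1\}$, its transcripts under $P_b$ and $P_0$ have total variation distance at most $\frac6\theta\big(\sqrt{\Lambda/R}+\beta\big)$.*

We first derive the consequence for private protocols, and then prove the theorem.

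**Corollary 1 (Lower Bound for Private Protocols).** *Theorem 1 applies to every $(\epsilon',\delta)$-locally private protocol on $N$ parties, with $\Lambda=N(\epsilon'+2)$ and $\beta=4N\delta$.*

*Proof.* We adapt the bad-transcript argument of [CSS12]. Fix two settings of the tables, giving inputs $\mathbf v$ and $\mathbf v'$. Define
$$S_u:=\{\pi: q_u(\pi,v_u)>2e^{\epsilon'}q_u(\pi,v'_u)\},$$
and let $\mathbf v^{(u)}$ be $\mathbf v$ with $v_u$ replaced by $v_u'$. The event $S_u$ is determined by the messages that $u$ sends and receives. By privacy and then (1),
$$\Pr[S_u\mid\mathbf v]\le e^{\epsilon'}\Pr[S_u\mid\mathbf v^{(u)}]+\delta\le\tfrac12\Pr[S_u\mid\mathbf v]+\delta .$$
Hence $\Pr[S_u\mid\mathbf v]\le2\delta$.

Now let $\pi$ be generated from $W$, and let $W'$ be an independent copy of $W$. By (1) and a union bound, the inequality
$$\Pr[\pi\mid W']\ge(2e^{\epsilon'})^{-N}\Pr[\pi\mid W]$$
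fails with probability at most $2N\delta$. By Markov's inequality, except with probability $4N\delta$ over $(W,\pi)$, it holds for at least half of the choices of $W'$. Averaging over $W'$ then gives $\Pr[\pi]\ge\frac12(2e^{\epsilon'})^{-N}\Pr[\pi\mid W]\ge e^{-\Lambda}\Pr[\pi\mid W]$. □

**Proof Overview for Theorem 1.** Lemma 2 shows that few cells ever acquire a noticeable posterior bias. Lemma 3 shows that, in this case, the transcript does not point to a large index. Part (b) follows because what the protocol has learned about $F$ and $G$ then misses the large indices.

**Notation.** By Proposition 1, the tables are independent given any prefix $\pi_r$, and each step changes the posterior of at most one table.

Write $X_e$ for the entry in cell $e$. The cell becomes *exposed* at the first step $r$ at which $|E[X_e\mid\pi_r]|>\theta$, and it remains exposed afterwards. Let $\eta_e$ be the sign of this conditional expectation at that step. Initially no cell is exposed. Let $\mathcal E$ be the event that fewer than $\ell$ cells are ever exposed. This event is determined by $\pi$.

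**Lemma 2 (Few Cells Are Exposed).** $\Pr[\neg\mathcal E]\le\frac{2\Lambda}{\theta^2R}+\frac{2\beta}\theta$.

*Proof.* Order the exposed cells by time of exposure, breaking ties lexicographically. Let $H$ consist of the first $\ell$ of them, or all of them if there are fewer. Define
$$V:=\sum_{e\in H}\eta_eX_e-\frac\theta2|H| .$$
Whether $e$ enters $H$ at step $r$, and with which sign, is determined by $\pi_r$. Conditioning on $\pi_r$ and summing over $r$ gives $E[\mathbf 1_{e\in H}\,\eta_eX_e]\ge\theta\Pr[e\in H]$. Therefore
$$E[V]\ge\tfrac\theta2E|H|\ge\tfrac{\theta\ell}2\Pr[\neg\mathcal E].$$

If $W$ were replaced by a copy independent of $\pi$, then $e^{\theta V}$ would have mean at most $1$, because $\cosh\theta\le e^{\theta^2/2}$. Outside $\mathcal B$, the joint law of $(W,\pi)$ is at most $e^\Lambda$ times the product of its marginals. Hence $E[e^{\theta V-\Lambda}\mathbf 1_{\neg\mathcal B}]\le1$.

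Since $\theta V\le\Lambda-1+e^{\theta V-\Lambda}$ and $\Lambda\geq 1$, we get $E[V\mathbf 1_{\neg\mathcal B}]\le\Lambda/\theta$. Also $V\le\ell$ always. So $E[V]\le\Lambda/\theta+\beta\ell$. Comparing the two bounds and using $\ell\ge R$ proves the lemma. □

The next lemma uses the order in which messages are sent.

**Lemma 3 (Large Indices Stay Hidden).** *For every function $J=J(\pi)\in[m]$, we have $\Pr[\mathcal E\text{ and }J\in L(\mathbf X)]\le4/R$.*

*Proof.* Suppose that, at a prefix $\pi_r$, the query $c_j$ reads at most $12k$ exposed cells. Given $\pi_r$, its value is a sum of $n$ independent signs, and its mean has magnitude at most $12k+\theta n=13k$. By Hoeffding's inequality,
$$\Pr[j\in L(\mathbf X)\mid\pi_r]\le2e^{-(2k)^2/(2n)}=2R^{-2}.\tag{2}$$

Call $j$ *active* from the first step at which $c_j$ reads at least $12k$ exposed cells. A step exposes cells of at most one table, and $c_j$ reads only one cell of that table. So when $j$ becomes active, $c_j$ reads *exactly* $12k$ exposed cells, and (2) applies at that step.

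Let $J_1,J_2,\dots$ be the active indices in order of activation, with ties broken by index. The event that $J_h$ equals $j$ and becomes active at step $r$ is determined by $\pi_r$. Summing (2) over these disjoint events shows that, for each $h$,
$$\Pr[J_h\text{ exists and is large}]\le2R^{-2}.$$
Applying (2) to the full transcript gives
$$\Pr[J\text{ is never active and is large}]\le2R^{-2}.$$
On $\mathcal E$, Lemma 1(a) allows at most $\ell-1$ active indices. A union bound gives $2\ell R^{-2}\le4/R$. □

**Proof of Theorem 1:** Part (a) follows by adding the bounds of Lemmas 2 and 3, since $\Lambda/\theta^2\ge1$.

For part (b), fix a transcript $\pi$ of positive probability. For $L\subseteq[m]$, let $\phi_L$ and $\psi_L$ be the densities, with respect to $U$, of the posterior laws of $F_L$ and $G_L$. The density of $P_b$ with respect to $P_0$ is $2^{|L|}\mathbf 1[G_L=bF_L]$, where $L=L(\mathbf X)$. Since $\mathbf X,F,G$ are independent given $\pi$,
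$$\frac{P_b(\pi)}{P_0(\pi)}=E_{L}\,E_{y\sim U}\big[\phi_L(y)\,\psi_L(by)\big],$$
where $L=L(\mathbf X)$ is drawn from its posterior.

For nonnegative numbers, $1-\phi\psi\le(1-\phi)_++(1-\psi)_+$. Moreover, $E_y(1-\phi_L(y))_+=\mathrm{TV}(\phi_LU,U)$, and likewise for $\psi_L$. Hence
$$\Big(1-\frac{P_b(\pi)}{P_0(\pi)}\Big)_+\le E_L\big[\mathrm{TV}(\phi_LU,U)+\mathrm{TV}(\psi_LU,U)\big].\tag{3}$$

Put $\beta_\pi:=\Pr[\mathcal B\mid\pi]$ and $\lambda_\pi:=\max_j\Pr[j\in L(\mathbf X)\mid\pi]$. We claim that
$$E_L[\mathrm{TV}(\phi_LU,U)]\le2\beta_\pi+\sqrt{\lambda_\pi\Lambda}.\tag{4}$$
This is trivial if $\beta_\pi>1/2$. Otherwise, let $Q$ be the law of $F$ given $\pi$ and $\neg\mathcal B$. It is within distance $\beta_\pi$ of the posterior of $F$. By Bayes' rule, $Q\le2e^\Lambda U\le e^{2\Lambda}U$. Proposition 2 now gives (4). The same bound holds for $\psi_L$.

Lemma 3, applied to an index attaining $\lambda_\pi$, gives $E[\mathbf 1_{\mathcal E}\lambda_\pi]\le4/R$. The distance we want to bound is the expectation of the left side of (3). We bound that side by $1$ outside $\mathcal E$, and by (3) and (4) on $\mathcal E$. By Jensen's inequality and Lemma 2, the distance is at most
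$$\Pr[\neg\mathcal E]+4\beta+2\sqrt{4\Lambda/R}\;\le\;\frac{2\Lambda}{\theta^2R}+4\sqrt{\Lambda/R}+\frac{6\beta}\theta .$$
If $\sqrt{\Lambda/R}\le\theta$, this is at most the stated bound. Otherwise the stated bound exceeds $1$. □

### 4.1 Existence of the Public List

**Proof of Lemma 1:** Choose the $m$ queries independently and uniformly. Note that $n\le\sqrt D$ and $\ell\le\sqrt D$.

For (a), it suffices to consider sets $H$ of exactly $\ell$ cells. A random query reads at least $12k$ cells of $H$ with probability at most $\binom{\ell}{12k}D^{-12k}\le D^{-6k}$. By a union bound over $H$ and over sets of $\ell$ indices, (a) fails with probability at most
$$(nD)^\ell\,(mD^{-6k})^\ell=(nD^{1-k})^\ell\le\tfrac14 .$$

For (b), let $\xi_{I,a}$ be the average of $\chi_{I,a}$ over the list. Let $\Xi:=\sum|\xi_{I,a}|$, summed over all pairs $(I,a)$ with $1\le|I|\le k+2$. There are at most $(nD)^{k+2}\le D^{3(k+2)/2}$ such pairs. Each $\xi_{I,a}$ has mean zero and variance at most $1/m$, so $E[\Xi]\le D^{3-k}$. With probability at least $1/2$,
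$$\Xi\le2D^{3-k}\le2n^{6-2k}\le n^{-k/2}/k .$$
Fix a list that satisfies this inequality and (a).

Whenever $\xi_{I,a}\ne0$, define a distribution $\mu_{I,a}$ on queries as follows. Set $\sigma_I=a$, and set $\sigma_i=1$ for $i\notin I$. Choose $s$ uniformly subject to $\prod_{i\in I}s_i=-\operatorname{sign}\xi_{I,a}$. Under $\mu_{I,a}$, the function $\chi_{I,a}$ has mean $-\operatorname{sign}\xi_{I,a}$, and every other $\chi_{I',a'}$ with $I'\neq\emptyset$ has mean zero. Writing $\mu_0$ for the uniform distribution on the list, we conclude that
$$\mu:=\frac{\mu_0+\sum_{I,a}|\xi_{I,a}|\,\mu_{I,a}}{1+\Xi}$$
is balanced, with $\zeta\le\Xi$. □

## 5 Differentially Private Product Channels

We now reweight the Naive Scheme. For $z\in\{\pm1\}^n$, write $Z:=\sum_iz_i$, and define
$$\nu:=\big(E_{z\sim U}[Z^k]\big)^{1/k},\qquad w(z):=(Z/\nu)^k\ge0 .$$
For $0<\rho\le1$, a query $c=(\sigma,s)$ and its label $j$, put
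$$K_\rho(j,c,z\mid\mathbf x):=w(z)\,\mu(j,c)\prod_{i=1}^n\frac{1+\rho z_is_ix_i(\sigma_i)}2 .\tag{5}$$

**Theorem 2 (A Product Channel That Selects Large Sums).** *$K_\rho$ is a product channel, and it is $\epsilon$-private for $\rho=\tanh(\epsilon/2)$. On every input $\mathbf x$, with probability at least $1-146/(\rho^2k)$, its output satisfies $j\ne\bot$ and*
$$|\mathsf{sum}_{c_j}(\mathbf x)|\ge\rho\sqrt{kn}/12.$$

*Proof.* Fix $\mathbf x$, and let $E$ denote expectation in the Naive Scheme. The $K_\rho$-weight of an event $S$ is $E[w(z)\mathbf 1_S]$. Since $\mu$ is balanced, for $1\le|I|\le k+2$ we have
$$E\Big[\prod_{i\in I}y_i\Big]=\sum_{a\in[D]^I}E_\mu[\chi_{I,a}]\prod_{i\in I}x_i(a_i)=0 .\tag{6}$$

Write $z_i=y_i\omega_i$, where the $\omega_i$ are independent signs of mean $\rho$, independent of the query. Let $Y:=\sum_iy_i=\mathsf{sum}_c(\mathbf x)$. For fixed $\omega$, both $w(z)$ and $w(z)(Y-\rho Z)^2$ are polynomials in $y$ of degree at most $k+2$. By (6), we may compute their means as if $y$ were uniform. In that case $z$ is uniform and independent of $\omega$, and $Y-\rho Z=\sum_iz_i(\omega_i-\rho)$. Therefore
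$$E[w(z)]=1,\qquad E[w(z)(Y-\rho Z)^2]=n(1-\rho^2).\tag{7}$$
The first identity shows that (5) is a probability distribution. The product form is visible in (5). Changing one table changes (5) by a factor of at most $(1+\rho)/(1-\rho)=e^\epsilon$.

For accuracy, expand $Z^k$ and keep only the terms in which $k/2$ distinct indices each occur twice. The other terms have nonnegative mean under $U$, so
$$\nu^k\ge(k-1)!!\,(3n/4)^{k/2}\ge\Big(\frac k{2e}\cdot\frac{3n}4\Big)^{k/2}.$$
Hence $\nu\ge\sqrt{kn}/3$. Also $\nu\ge\sqrt n$, by monotonicity of moments. We bound three events under $K_\rho$.

1. Since $w\le n^{k/2}$, the event $j=\bot$ has probability at most $\zeta n^{k/2}\le1/k$.
2. Since $w\le2^{-k}$ when $|Z|\le\nu/2$, that event has probability at most $2^{-k}\le1/k$.
3. By (7) and Markov's inequality, the event $|Y-\rho Z|\ge\rho\nu/4$ has probability at most $16n/(\rho\nu)^2\le144/(\rho^2k)$.

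Outside these events, $|Y|\ge\rho\nu/4\ge\rho\sqrt{kn}/12$. □

In particular, the selected index is large with the stated probability whenever $k\le\rho^2n/180^2$.

**Theorem 3 (Separations).** *For every $\epsilon>0$ there is $\alpha>0$ such that the following hold for all sufficiently large $n$. Put $\rho=\tanh(\epsilon/2)$. In (a) and (b), let $k$ be the largest even integer at most $\rho^2n/180^2$, so that each table has $2^{O(n^2)}$ entries.*

*(a) Let $n$ parties hold $x_1,\dots,x_n$, let $n$ more hold $f$, and let $n$ more hold $g$. An $\epsilon$-private product channel solves the decision problem with error $O(1/n)$. Every $(\epsilon',\delta)$-locally private protocol with $\epsilon'\le2^{\alpha n}$ and $\delta\le\alpha/n$ errs with probability at least $0.49$ on some instance.*

*(b) Let each of $N$ parties independently receive a uniformly random one of the $n+2$ tables, together with its name. An $\epsilon$-private product channel solves the decision problem with error at most $0.01$ using $N=O(n^3)$ parties. Every $(\epsilon',\delta)$-locally private protocol with $N,\epsilon'\le2^{\alpha n}$ and $\delta\le\alpha/N$ errs with probability at least $0.49$ on some instance.*

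*(c) Let $k$ be the smallest even integer at least $2\sqrt{n\ln n}$, so that $D=O(n^{10})$, and let $n$ parties hold $x_1,\dots,x_n$. On every input, an $\epsilon$-private product channel selects a listed sum of magnitude at least $n^{3/4}$ with probability $1-o(1)$. On uniform inputs, every $(\sqrt n,n^{-3/2})$-locally private protocol selects a listed sum of magnitude at least $15k=O(\sqrt{n\log n})$ with probability only $o(1)$.*

*Proof.* *Lower bounds in (a) and (b).* By Theorem 2, $L(\mathbf x)$ is nonempty for every $\mathbf x$. So $P_b$ is supported on instances of value $b$. In (b), condition on the names received by the parties, which are independent of the tables. By Corollary 1, a protocol guesses a uniform $b$ under $P_b$ with probability at most
$$\frac12+\frac6\theta\Big(\sqrt{N(\epsilon'+2)/R}+4N\delta\Big).$$
Here $\theta=\Omega(1)$ and $R=2^{\Omega(n)}$, with constants depending on $\epsilon$. For small enough $\alpha$, the bound is at most $0.51$.

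*Channel in (a).* Run $K_\rho$. Each of the last $2n$ parties then gives a $\rho$-response to entry $j$ of its own table, or a uniform sign if $j=\bot$. This defines an $\epsilon$-private product channel on all inputs, including those on which the copies of $f$ or $g$ disagree. Output the product of the majorities of the two groups. The index $j$ is large except with probability $O(1/n)$. Each majority is wrong or tied with probability at most $e^{-\rho^2n/2}$.

*Channel in (b).* Form one block of $p$ parties for each table, where $p$ is odd. Draw $(j,c)\sim\mu$, with $c=(\sigma,s)$. The block for $x_i$ is asked for entry $\sigma_i$, and the blocks for $f$ and $g$ are asked for entry $j$. A party whose table name matches its block gives a $\rho$-response to the requested entry. Every other party gives a uniform sign, as do the last two blocks if $j=\bot$. Let $z_i$ be $s_i$ times the majority in block $i$, and multiply the probability of the whole transcript by $w(z)$.

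For arbitrary inputs, the first $n$ majorities are independent given $c$, and the $i$th has a mean $h_i(\sigma_i)$ that depends on $c$ only through $\sigma_i$. The computation in (6), with $h_i$ in place of $x_i$, shows that $E[\prod_{i\in I}z_i]=0$ for $1\le|I|\le k$. Hence $E[w(z)]=1$, and we have a product channel. It is $\epsilon$-private because every response has probability between $(1-\rho)/2$ and $(1+\rho)/2$.

Now average over the random inputs, which commutes with the reweighting. Before reweighting, each response in a block has mean $\rho/(n+2)$ times the requested entry. So the majorities are independent $\rho'$-responses to the requested entries, where
$$\rho'\ge1-2e^{-p\rho^2/(2(n+2)^2)}.$$
Choose $p=O(n^2)$ so that $\rho'\ge\max\{\rho,0.995\}$. After reweighting, $(j,c,z)$ has law $K_{\rho'}(\cdot\mid\mathbf x)$, so $j$ is large except with probability $O(1/n)$. Given such a $j$, the product of the last two majorities is wrong with probability at most $0.005$.

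*Part (c).* Here $n^4\le R=O(n^4)$. Theorem 2 gives the channel, since $\rho\sqrt{kn}/12\ge n^{3/4}$ for large $n$. By Corollary 1, a protocol finds a large index with probability at most
$$\frac{6n^3(\sqrt n+2)}{k^2R}+\frac{8\sqrt n}k=o(1).\qquad\square$$

### 5.1 Tightness of the Gap

Standard rejection sampling shows that the exponent in Theorem 3(a) has the right order.

**Proposition 3.** *Let $K$ be an $\epsilon$-private product channel on $N$ parties, and let $0<\gamma<1$. There is an $(\epsilon',0)$-locally private client-server protocol whose output is within total variation distance $\gamma$ of $K$ on every input, where $\epsilon'=\epsilon\lceil(2e^\epsilon)^N\ln(1/\gamma)\rceil$.*

*Proof.* Fix a reference input $\mathbf v^0$. By privacy, all inputs give the same support. In one trial, the server announces $\pi\sim K(\cdot\mid\mathbf v^0)$, and party $u$ accepts with probability
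$$\frac{q_u(\pi,v_u)}{2e^\epsilon\,q_u(\pi,v_u^0)}\le\frac12 .$$
Changing $v_u$ changes the acceptance probability by a factor of at most $e^\epsilon$. It changes the rejection probability by a factor of at most $2-e^{-\epsilon}\le e^\epsilon$. So a trial is $\epsilon$-private.

The probability that $\pi$ is announced and everyone accepts is $(2e^\epsilon)^{-N}K(\pi\mid\mathbf v)$. Run $\lceil(2e^\epsilon)^N\ln(1/\gamma)\rceil$ independent trials, and output the first $\pi$ that everyone accepts. Such a $\pi$ exists except with probability $\gamma$, and when it exists it has law $K(\cdot\mid\mathbf v)$. The privacy parameters of the trials add. □

### 5.2 Consequence for the Partition Bound

Let $h$ be a partial Boolean function. A *fractional partition* for $h$ puts nonnegative weights $\kappa_A$ on subcubes $A$, each labeled with an answer. The subcubes containing any given input must have total weight exactly $1$, even if the input violates the promise. On each promised input, the correctly labeled ones must have weight at least $2/3$.

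The query partition bound $\mathrm{prt}(h)$ is the minimum of $\sum_A\kappa_A2^{\operatorname{codim}A}$. The communication partition bound uses rectangles in place of subcubes and minimizes $\sum_A\kappa_A$. In each model, randomized complexity is $\Omega(\log\mathrm{prt})$ [JK10].

**Corollary 2.** *There is a family of partial Boolean functions with $\log\mathrm{prt}=O(n)$ and randomized query complexity $2^{\Omega(n)}$. There is a family of partial two-party Boolean functions with $\log\mathrm{prt}=O(n^3)$ and randomized communication complexity $2^{\Omega(n)}$.*

*Proof.* Let $h$ be the decision problem, with $k$ the largest even integer at most $n/180^2$. It has $M=nD+2m=2^{O(n^2)}$ input bits.

For each $(j,c,z)$, give weight $w(z)\mu(j,c)$ to the subcube $\{s_ix_i(\sigma_i)=z_i\text{ for all }i\}$. If $j\neq\bot$, replace this subcube by the four obtained by fixing $f(j)$ and $g(j)$. Each keeps the same weight and is labeled $f(j)g(j)$. If $j=\bot$, use any label. By Theorem 2 with $\rho=1$, this is a fractional partition for large $n$.

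All codimensions are at most $n+2$, and averaging over inputs gives $\sum_A\kappa_A2^{-\operatorname{codim}A}=1$. Hence $\mathrm{prt}(h)\le4^{n+2}$.

A deterministic decision tree of depth $d\ge1$ is a client-server protocol in which every possible transcript has $P_0$-probability at least $2^{-d}$. It therefore has leakage $(d,0)$. By Theorem 1(b), it guesses a uniform $b$ under $P_b$ with probability at most $\frac12+\frac6\theta\sqrt{d/R}$. The same holds for randomized trees by averaging. Success probability $2/3$ thus requires $d\ge\theta^2R/36^2=2^{\Omega(n)}$.

For communication, we use the lifting theorem of Göös, Pitassi and Watson [GPW17]. Replace each of the $M$ bits of a partial function by an index gadget, in which Alice holds a pointer into Bob's array of $M^{256}$ bits. The theorem states that the randomized communication complexity of the result is $\Theta(\log M)$ times the randomized query complexity of the function. For $h$, this is $2^{\Omega(n)}$.

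On the other hand, fixing the relevant pointers splits the preimage of each of our subcubes into at most $M^{256(n+2)}$ disjoint rectangles. Give each of them the weight and label of its subcube. Since $\sum_A\kappa_A\le2^{n+2}$, the total weight is $2^{O(n^3)}$. □
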